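# Spectrum of the Product of Independent Random Matrices under the Pastur–Lindeberg Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burda, Janik and Waclaw found that the eigenvalue density of a product of $M\ge2$ independent $N\times N$ Gaussian matrices tends to $\frac1{M\pi}|z|^{-2+2/M}$ on the unit disc. They conjectured that Gaussianity can be replaced by the Pastur–Lindeberg condition. We prove this for centered, normalized matrices with independent pairs of mirror entries, provided that at least one factor is not asymptotically skew-symmetric. This proviso concerns only second moments, and it is automatic if one factor is real symmetric or has independent entries. The factors may be Hermitian, and their entries may be discrete, sparse and not identically distributed. The number of factors may also grow: under the same assumptions, the cyclic linearization of the product obeys the circular law for all $2\le M\le e^{CN}$. An example shows that this range of $M$ cannot be enlarged.

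## I. Introduction

Macroscopic laws of random matrix theory are expected to depend only on second moments, as long as large entries carry a negligible part of the total variance. For Wigner's semicircle law this is Pastur's theorem [1]. Non-Hermitian matrices are harder, because their eigenvalues are unstable and large entries cannot simply be cut off. The circular law is known for independent, identically distributed (i.i.d.) entries of finite variance [2] and for their sparse versions [3].

Burda, Janik and Waclaw [4] found a third law of this kind. Summing planar diagrams, they obtained for a product $X=X_1\cdots X_M$ of $M\ge2$ independent Gaussian matrices the limiting density
$$\rho_X(z,\bar z)=\frac1{M\pi}|z|^{-2+\frac2M}\quad\text{for }|z|\le1,\qquad \rho_X(z,\bar z)=0\quad\text{for }|z|>1. \tag{1}$$
Each factor may be Hermitian or belong to any elliptic ensemble. They conjectured that (1) remains true under the Pastur–Lindeberg condition.

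In this paper we prove the conjecture outside one degenerate class, and we let $M$ depend on $N$. The factors $X_\mu=(x_{\mu,ij})$ are real or complex $N\times N$ matrices whose laws may depend on $N$. We fix $C_0\ge1$ and make three assumptions.

**(A1)** The pairs $(x_{\mu,ij},x_{\mu,ji})$, $i<j$, and the diagonal entries, over all $\mu$, are independent and centered. Moreover $\mathbb E|x_{\mu,ij}|^2=1/N$ for $i\ne j$, and $\mathbb E|x_{\mu,ii}|^2\le C_0/N$.

**(A2)** (Pastur–Lindeberg condition.) For every $\theta>0$,
$$\max_\mu\frac1N\sum_{i,j}\mathbb E|x_{\mu,ij}|^2\mathbf 1_{|x_{\mu,ij}|>\theta}\longrightarrow0. \tag{2}$$

**(A3)** For at least one factor, the numbers $\kappa_{ij}=N\,\mathbb E\,x_{\mu,ij}\overline{x_{\mu,ji}}$ satisfy
$$\liminf_{N\to\infty}\frac1{N^3}\sum_{i,j,l\ \rm distinct}\big(1+\operatorname{Re}\kappa_{ij}\kappa_{jl}\kappa_{li}\big)>0. \tag{3}$$

All terms in (3) are non-negative, and they vanish when $X_\mu^T=-X_\mu$. This is the sense in which one factor must not be asymptotically skew-symmetric. The condition holds for real symmetric matrices, for matrices with independent entries, and for Hermitian matrices whose entries above the diagonal are i.i.d. and not purely imaginary. Among the Gaussian products of [4], it excludes only the one in which every factor is real antisymmetric.

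We state the result for the $MN\times MN$ matrix used in [4,5],
$$Y=\begin{pmatrix}0&X_1&&\\&\ddots&\ddots&\\&&0&X_{M-1}\\X_M&&&0\end{pmatrix}, \tag{4}$$
whose eigenvalues are all the $M$-th roots of the eigenvalues $\lambda_i(X)$.

**Theorem.** *Assume (A1)–(A3) and $2\le M\le e^{C_0N}$. As $N\to\infty$, the eigenvalue distribution of $Y$ converges weakly in probability to the uniform law on the unit disc. Consequently, in the same sense:*

1. *for fixed $M$, the eigenvalue distribution of $X$ converges to (1);*
2. *in the whole range of $M$, the empirical distribution of the numbers $|\lambda_i(X)|^{2/M}$ converges to the uniform law on $[0,1]$.*

Our second result is that the range is optimal. Whenever $N^{-1}\log M\to\infty$, there are real symmetric factors satisfying (A1)–(A3) whose product vanishes with probability tending to one. For growing $M$ we make no claim about the arguments of the $\lambda_i(X)$. These are not universal, since for real Ginibre factors with $M$ proportional to $N$ a positive fraction of the eigenvalues is real [6].

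Let us compare the theorem with earlier work. For fixed $M$, formula (1) was proved for i.i.d. entries in [7,8]. O'Rourke, Renfrew, Soshnikov and Vu [9] treated real i.i.d. mirror pairs with $2+\epsilon$ moments and correlation $|\tau|<1$, and also the product of two real symmetric Wigner matrices. Götze, Naumov and Tikhomirov [10] allowed non-identical real laws with $|\tau|<1$ and uniformly integrable squares. That assumption is stronger than (2) and excludes sparse matrices. Recently Collins, Kitagawa, Miyagawa, Yuan and Zhong [11] treated all polynomials in GUE matrices, and Han [12] all polynomials in Wigner matrices with bounded densities and $2+\epsilon$ moments. Some of these works give almost sure convergence, which we do not address.

For growing $M$, complex Ginibre factors were treated by Jiang and Qi [13]. The circular law of Han and Song [14] applies to (4) for every $M$, when all entries are i.i.d. and satisfy a continuity condition that excludes atoms. Singular values of long non-Gaussian products were studied in [15]. Our theorem needs no density, no identical distribution, no uniform integrability and no rate in (2), and all factors may be Hermitian.

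The difficulty is that (2) says almost nothing about $o(N)$ of the rows, and even a typical row may vanish with a probability that decays arbitrarily slowly. We therefore split the almost null vectors of $X-z$ into two classes. The localized ones are confined to a single small set of coordinates that does not depend on $z$, and averaging over $z$ controls them. The extended ones are controlled by resampling entries. Sections II and III collect the tools, Secs. IV–VI prove the theorem, and Sec. VII gives the counterexample.

## II. Generalities

### A. The measure

We write $s_1(F)\ge s_2(F)\ge\cdots$ for singular values and put
$$L(F)=\sum_k\log_+s_k(F).$$
For an $N\times k$ matrix with $k\le N$, $\operatorname{vol}F$ is the product of its $k$ singular values. The symbols $v_T$ and $F_T$ mean that coordinates or rows outside $T$ are replaced by zero, and $F_{SS}$ is a principal submatrix. For $v\in\mathbb C^N$, let $q_\delta(v)$ be the $\lceil\delta N\rceil$-th largest of the numbers $|v_j|$. "Whp" means with probability tending to one. Parameters such as $\epsilon,\delta,\eta$ are fixed before $N\to\infty$.

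Passing to subsequences, we may assume that $M$ is constant or tends to infinity. After a cyclic permutation, (A3) holds for $X_M$.

We may also replace $X_\mu$ by $\sqrt{1-t^2}X_\mu+t\Gamma_\mu$, with independent complex Ginibre matrices $\Gamma_\mu$ and $t=t_N\to0$. This preserves (A1)–(A3). By continuity of eigenvalues at fixed $N$, it does not affect the conclusion if $t_N$ is small enough. All matrices inverted below are then invertible almost surely. No estimate will depend on $t_N$.

Let $Z=(x_{ij})$ be a factor or its transpose. Choose $\theta_N\to0$ so slowly that $\theta_N\ge N^{-1/4}$ and the left side of (2) at $\theta_N$ is at most $\theta_N^3/2$. Call a pair $\{i,j\}$ *good* if
$$N\,\mathbb E\big(|x_{ij}|^2\mathbf 1_{|x_{ij}|>\theta_N}+|x_{ji}|^2\mathbf 1_{|x_{ji}|>\theta_N}\big)\le\theta_N. \tag{5}$$
Call an index *good* if all but $\theta_NN$ of its pairs are good. By Markov's inequality, all but $\theta_NN$ indices are good.

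Esseen's inequality [16] states that for independent variables $\xi_j$, with independent copies $\xi_j'$,
$$\sup_y\mathbb P\Big(\Big|\sum\xi_j-y\Big|\le1\Big)\le C\Big(\sum\mathbb E\min(|\xi_j-\xi_j'|^2,1)\Big)^{-1/2}.$$
The complex case follows by taking real or imaginary parts. For an entry $x$ of a good pair, (5) gives $\mathbb E|x-x'|^2\mathbf 1_{|x|,|x'|\le\theta_N}=(2-o(1))/N$. Hence, for fixed $K,\delta$ and large $N$,
$$\sup_y\mathbb P\Big(\Big|\sum_{j\in T}x_{ij}v_j-y\Big|\le1\Big)\le\frac C{K\sqrt\delta} \tag{6}$$
whenever $i$ is good, $i\notin T$, $|T|\ge\delta N$ and $|v_j|\ge K$ on $T$. Here $C$ is absolute.

Put $h=(MN)^{-1}\sum_\mu\|X_\mu\|_{HS}^2$. Then $\mathbb Eh\to1$, and truncation at $\theta_N$ shows that $h\to1$ in probability. By the inequalities of Horn and Rotfel'd [17], the quantity
$$\sum_{k\le r}\log(1+s_k(F)) \tag{7}$$
is subadditive under both sums and products of matrices. For a product $P$ of distinct factors or their transposes, Jensen's inequality therefore gives
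$$\sum_{k\le r}\log(1+s_k(P))\le Mr\log\big(1+\sqrt{hN/r}\big). \tag{8}$$
In particular $s_r(P)\le(3N/r)^M$ when $h\le2$.

### B. Linearization

The logarithmic potential of the eigenvalue distribution of $Y$ is
$$U_N(w)=\frac1{MN}\log|\det(Y-w)|=\frac1{MN}\log|\det(X-z)|,\qquad z=w^M.$$
The potential of the circular law is $U(w)=(|w|^2-1)/2$ for $|w|\le1$ and $U(w)=\log|w|$ otherwise.

From now on $w$ is uniformly distributed in a disc $|w|\le R$, independently of the matrices, where $R\ge1$ is arbitrary and fixed. It suffices to prove that
$$U_N(w)-U(w)\longrightarrow0\quad\text{in probability}. \tag{9}$$
Indeed, Schur's inequality for the eigenvalues gives $\int_{|w|\le R}U_N^2\le C_R(1+h)$. Thus (9) implies local $L^1$ convergence in probability, and taking the Laplacian gives the theorem. This is Girko's method in the form used in [2,18].

We shall also use that $\mathbb E_w\log|w-a|\ge-1/2$ for every $a\in\mathbb C$. Every monic polynomial $p$ therefore satisfies
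$$\mathbb E_w\log|p(w)|\ge-\tfrac12\deg p. \tag{10}$$

### C. The Green's function

We separate the last factor by setting
$$B=X_1\cdots X_{M-1},\qquad D=zB^{-1},\qquad A=X_M-D,\qquad G=A^{-1}.$$
The matrix $D$ is independent of $X_M$. With $X'=(X_MB)^T$ we have $X-z=BA$ and $X'-z=B^TA^T$.

Now $\log|\det A|=L(A)-L(G)$, and subadditivity of (7) gives $|L(A)-L(D)|\le N\log2+\sum_k\log(1+s_k(X_M))$. Hence
$$MN\,U_N(w)=\sum_k\log\max(s_k(B),|z|)-L(G)+\mathcal R_N,\qquad\mathbb E|\mathcal R_N|\le CN. \tag{11}$$
Together with (8) and (10), this yields the a priori bound
$$\mathbb E\,L(G)\le C_RMN. \tag{12}$$
The main estimate is that the very large singular values of $G$ contribute little to this sum.

**Proposition.** *For every $\eta>0$ there is $s_0$ such that*
$$\limsup_{N\to\infty}\mathbb P\big(L(2^{-s_0M}G)>\eta MN\big)\le\eta.$$

## III. Overdetermined systems and singular values

Assumption (A3) is not used in this section or the next.

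### A. A single factor

**Lemma 1.** *For $\epsilon\in(0,1)$ there is $K=K(\epsilon,C_0)\ge1$ such that the following holds for fixed $\delta\le\epsilon/10$ and large $N$. Let $Z$ be a factor or its transpose. Let $V,W:E\to\mathbb C^N$ be linear maps independent of $Z$, let $I$ be a fixed set of rows with $|I|\ge\dim E+\epsilon N$, and put $F=(ZV+W)_I$. With probability at least $1-e^{-(C_0+3)N}$:*

*(a) $\sqrt{\delta N}\,q_\delta(V\xi)\le K\|F\xi\|$ for all $\xi\in E$;*

*(b) there is a set $S$ with $|S|\le8\delta N$ such that $\sqrt\delta\,\|(V\xi)_{S^c}\|\le3K\|F\xi\|$ for all $\xi\in E$.*

The error probability allows a union bound over all factors and over up to four subsets of $\{1,\dots,N\}$. We use this freely.

*Proof.* If (a) fails, there are a set $T$ of size $\lceil\delta N\rceil$ and a vector $\xi$ with $\|F\xi\|\le1$ and $|(V\xi)_j|\ge K/\sqrt{\delta N}$ on $T$. Let $I_0$ consist of the good indices in $I\setminus T$. Let $Q$ be the orthogonal projection of $\mathbb C^{I_0}$ onto the orthogonal complement of the range of $F_{I_0}$. Its rank is at least $\epsilon N/2$, so at least $\epsilon N/4$ of its columns have squared norm at least $\epsilon/4$.

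The restricted invertibility theorem [19] says that a matrix $Q'$ with $n$ unit columns is bounded below by an absolute constant on some set of at least $cn/\|Q'\|^2$ coordinates. Apply it to those columns, normalized. We obtain $c=c(\epsilon)>0$ and $I_1\subset I_0$ with $|I_1|\ge cN$, such that $\|Qy\|^2\ge c\|y\|^2$ for $y$ supported in $I_1$. Put $I_2=I_0\setminus I_1$. Since $Q(F\zeta)_{I_1}=-Q(F\zeta)_{I_2}$,
$$c\|(F\zeta)_{I_1}\|^2\le\|(F\zeta)_{I_2}\|^2\qquad\text{for all }\zeta\in E. \tag{13}$$

Fix one of the at most $4^N$ choices of $(T,I_1)$. Condition on all entries except the pairs joining $I_1$ to $T$. This determines $F_{I_2}$. We may thus fix a vector $\zeta$ with $\|(F\zeta)_{I_2}\|\le1$ and $|(V\zeta)_j|\ge K/\sqrt{\delta N}$ on $T$; if none exists, this choice does not occur.

By (13), at least half of the indices $i\in I_1$ satisfy $|(F\zeta)_i|\le2/(c\sqrt N)$. These events are conditionally independent, and by (6) each has probability at most $2C/(cK)$. The total probability is at most $8^N(2C/(cK))^{cN/2}$, which proves (a) for large $K$.

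We deduce (b) from (a) by a minimax argument in the manner of Nikishin and Maurey [20]. By (a),
$$\sum_j\min(|(V\xi)_j|^2,1)\le\delta N+K^2\|F\xi\|^2/\delta.$$
Consider the convex set of matrices $\Sigma\ge0$ on $E$ with $\operatorname{Tr}F\Sigma F^*\le\delta^2N/K^2$, and put $t_j=(V\Sigma V^*)_{jj}$. Averaging over a complex Gaussian vector $\xi$ with covariance $\Sigma$ gives $\sum_j\min(t_j,1)\le4\delta N$.

Since $\min(t,1)=\min_{0\le c\le1}(ct+1-c)$, the minimax theorem provides $c_j\in[0,1]$ with
$$\sum_jc_jt_j+\sum_j(1-c_j)\le4\delta N$$
for all these $\Sigma$. Take $S=\{j:c_j<1/2\}$ and $\Sigma$ of rank one. ∎

Here is a first consequence. For fixed $\delta\le1/200$ there is $b\ge\max(16,R)$ such that, whp, both $P=X$ and $P=X'$ satisfy
$$s_r(P)\le(bN/r)^M\ \text{ for all }r,\qquad q_{1/2}(Pv)\ge b^{-M}q_{\delta/4}(v)\ \text{ if }|\operatorname{supp}v|\le N/4. \tag{14}$$
The first bound follows from (8). For the second, apply Lemma 1(a) to each factor $Z$ of $P$, with $W=0$ and $V$ equal to the product of the factors to its right. Do so for all $E=\mathbb C^T$ with $|T|\le N/4$ and all $|I|\ge N/2$. Choosing for $I$ the smallest coordinates of $ZVv$ gives
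$$q_{1/2}(ZVv)\ge\frac{\sqrt\delta}{2K}\,q_{\delta/4}(Vv).$$
Since $q_{\delta/4}\ge q_{1/2}$, this can be iterated.

### B. Comparison with Gaussian matrices

Put $\gamma(t)=\frac12\int_0^t\log(1-u)\,du$.

**Lemma 2.** *(a) Let $k=\lfloor tN\rfloor$ with $0<t<1$. Uniformly over factors $Z$ and deterministic $N\times k$ isometries $V$, the singular value distribution of $ZV$ converges in probability to the Marchenko–Pastur law $\nu^t$ on $[1-\sqrt t,1+\sqrt t]$. One has $t\int\log s\,d\nu^t=\gamma(t)$.*

*(b) For fixed $M$ and $w$, the singular value distribution of $Y-w$ converges in probability to a law $\nu_w$. For almost every $w$ one has $\int\log s\,d\nu_w=U(w)$.*

*Proof.* For complex Ginibre matrices, (a) is classical. For real Ginibre matrices, (b) is proved in [9], where $\nu_w$ is identified with the law known from the circular law [18]. It remains to show that the limits are the same for all ensembles satisfying (A1) and (A2).

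Let $F$ be $ZV$ or $Y-w$, and write
$$\mathcal H=\begin{pmatrix}0&F\\F^*&0\end{pmatrix}=\mathcal H_0+\sum_\mu(\Phi_\mu X_\mu\Psi_\mu^*+\Psi_\mu X_\mu^*\Phi_\mu^*).$$
The sum has a bounded number of terms, and $\Phi_\mu,\Psi_\mu$ are deterministic contractions. Let $\mathcal R=(\mathcal H-\zeta)^{-1}$ with $\operatorname{Im}\zeta>0$ fixed. Changing one row and column of a factor is a perturbation of bounded rank. By McDiarmid's inequality, $N^{-1}\operatorname{Tr}\mathcal R$ therefore concentrates around its mean.

Truncating the entries at $\theta_N$ and recentering changes this mean by $o(1)$. It lowers the variances by a total of $o(N)$. Next replace the pairs and diagonal entries, one at a time, by Gaussian ones with the same real covariance (Lindeberg's method [21]). Third derivatives of $\operatorname{Tr}\mathcal R$ are bounded, so the error is $O(\theta_N)$.

Finally, interpolate between these Gaussian matrices and complex Ginibre matrices. By Gaussian integration by parts, the derivative of $N^{-1}\mathbb E\operatorname{Tr}\mathcal R$ is a sum of terms weighted by differences of covariances. There are three kinds.

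* Diagonal entries and the differences of $\mathbb E|x_{ij}|^2$ contribute $o(1)$.
* The covariances $\mathbb Ex_{ij}^2$ and $\mathbb Ex_{ij}\bar x_{ji}$ multiply products of two entries, in positions $(i,j)$ or $(j,i)$, of matrices of bounded norm. By Cauchy–Schwarz they contribute $O(1/N)$.
* The covariances $\mathbb Ex_{ij}x_{ji}$ multiply $\mathbb E(\Psi_\mu^*\mathcal R^2\Phi_\mu)_{ii}(\Psi_\mu^*\mathcal R\Phi_\mu)_{jj}$. Their conjugates give the same terms with $\Phi_\mu$ and $\Psi_\mu$ exchanged.

In the third kind, $(\Psi_\mu^*\mathcal R\Phi_\mu)_{jj}$ has variance $O(1/N)$ by the Gaussian Poincaré inequality. It also has mean zero. In case (a) it is odd under $Z\to-Z$. In case (b) it is odd under a simultaneous change of sign of $X_{\mu-1}$ and $X_\mu$, because this conjugates $Y-w$ by the sign change of block $\mu$. Here we use $M\ge2$. These terms therefore contribute $O(N^{-1/2})$. ∎

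### C. Long products

**Lemma 3.** *Let $k=\lfloor tN\rfloor$ with $0<t<1$.*

*(a) Whp $s_k(B)\ge e^{-C_tM}$.*

*(b) If $M\to\infty$, then $(MN)^{-1}\sum_{j\le k}\log s_j(B)\to\gamma(t)$ in probability.*

*Proof.* A sparse factor can annihilate a given vector, so we follow a volume that survives deletion of rows. For small $\delta>0$ and an $N\times k$ matrix $F$, put
$$\phi(F)=\min_{|T|\le8\delta N}\operatorname{vol}F_{T^c}.$$
Let $F_0$ be an independent $N\times k$ complex Gaussian matrix with entries of variance $1/N$. The standard exponential tail bounds for its extreme singular values, with a union bound over $T$, give whp $\|F_0\|\le3$ and $\phi(F_0)\ge e^{-CN}$.

Apply the factors of $B$ to $F_0$ one by one. Let $F$ be the current matrix, $V$ an isometry onto its range, and $Z$ the next factor. Use Lemma 1(b) with $\epsilon=(1-t)/2$, and put $c_\delta=\sqrt\delta/(3K)$. Whp, at every step and for every $|T|\le8\delta N$, there is a set $S$ with $|S|\le8\delta N$ such that
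$$s_j((ZV)_{T^c})\ge c_\delta\,s_j(V_{S^c})\qquad\text{for all }j.$$
In particular $\phi(ZF)\ge c_\delta^k\phi(F)$. Hence
$$\prod_{j\le k}s_j(B)\ge3^{-k}\phi(BF_0)\ge e^{-CMN}.$$
This bound with $(1+t)/2$ in place of $t$, together with (8), proves (a).

For (b), put $n=\lceil8\delta N\rceil$ and use the singular value inequality only for the last $2n$ values of $j$. For the others use interlacing, $s_j((ZV)_{T^c})\ge s_{j+n}(ZV)$. Since $s_j(V_{S^c})\le1$, we get
$$\frac{\phi(ZF)}{\phi(F)}\ge c_\delta^{2n}\prod_{j=n+1}^{k-n}s_j(ZV).$$
By Lemma 2(a), the right side is at least $\exp\big(N\gamma(t)-C_tN\delta\log(1/\delta)\big)$ with probability $1-o(1)$, uniformly over the steps. By Markov's inequality, whp only $o(M)$ steps are exceptions, and for these we use the factor $c_\delta^k$. Letting $\delta\to0$ gives the lower bound.

For the upper bound, $\operatorname{vol}(BF_0)/\operatorname{vol}F_0$ is the product of the successive volumes $\operatorname{vol}(ZV)$. Lemma 2(a) and the bound $\mathbb E\|Z\|_{HS}^2\le2N$ give, uniformly,
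$$\mathbb E\big(N^{-1}\log\operatorname{vol}(ZV)-\gamma(t)\big)_+\to0.$$
Also $\operatorname{vol}(BF_0)\ge|\det O^*F_0|\prod_{j\le k}s_j(B)$, where the columns of $O$ are the first $k$ right singular vectors of $B$. The matrix $O^*F_0$ is a square Gaussian matrix, so its determinant has modulus at least $e^{-CN}$ whp. ∎

## IV. Almost null vectors of the product

A subspace $E$ is *$\lambda$-null* for a matrix $F$ if $\|Fv\|\le\lambda\|v\|$ on $E$. We describe its position by the vector $\ell(E)$ with coordinates
$$\ell_j(E)=\max\{|v_j|:v\in E,\ \|v\|\le1\}.$$
A standard Gaussian vector in $E$ has variance $\ell_j(E)^2$ in coordinate $j$. All Gaussian vectors below are centered, complex and circularly symmetric. Markov's inequality gives the following fact.

**(G)** If a Gaussian vector has variance at least 1 in each of $n$ coordinates, then with probability at least $7/9$ at least $n/2$ of these have modulus at least $1/3$.

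### A. Localized vectors

The next lemma is deterministic. Its point is that one set $S$ serves all $z$ and all scales. For integers $1\le r\le N$ put $J_r=\log_2(bN/r)$.

**Lemma 4.** *Let $P$ satisfy (14), with $\delta\le1/200$ and $b\ge16$. There is a set $S$ with $|S|\le\delta N$ and the following property. Suppose $|z|\le b^M$, $a>0$, the subspace $E$ is $a$-null for $P-z$, and $q_\delta(\ell(E))\le a$. Then for every $r$ there is a subspace of codimension at most $(r-1)J_r$ in $E$ on which*
$$\|v_{S^c}\|+\|(P-z)v_S\|\le2^{3MJ_r^2}a\|v\|.$$

*Proof.* Call a set $S$ *closed* if it supports a Gaussian vector $g$ that has variance at least 1 on at least half of $S$ and satisfies
$$\mathbb E\|(Pg)_{S^c}\|^2\le b^{-2M}|S|.$$
The empty set is closed.

No closed set has $\delta N<|S|\le2\delta N$. Otherwise (G) and Markov's inequality would give a realization with $q_{\delta/4}(g)\ge1/3$ and $\|(Pg)_{S^c}\|^2\le4\delta Nb^{-2M}$. By (14), at least $N/4$ coordinates of $Pg$ outside $S$ would have modulus at least $b^{-M}/3$. This is impossible because $4\delta<1/36$.

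Let $S$ be a largest closed set among those of size at most $\delta N$. Put $J=J_r$, $a_n=2^{3MJn}a$ and $E_0=E$. Given $E_n$, let
$$T_n=\{j\notin S:\ell_j(E_n)>a_n\},\qquad v^{(n)}=v_{(S\cup T_n)^c}.$$
Let $E_{n+1}$ consist of those $v\in E_n$ for which $v^{(n)}$ is orthogonal to the first $r-1$ right singular vectors of $P$. Then $T_{n+1}\subset T_n$, $|T_0|<\delta N$, and
$$\|(P-z)v^{(n)}\|\le2^{MJ+1}\|v^{(n)}\|\qquad\text{on }E_{n+1}. \tag{15}$$

We claim that $|T_n|\ge r$ implies $|T_{n+1}|<|T_n|/2$. Suppose not. Let $\xi$ be a standard Gaussian vector in $E_{n+1}$, and put $g'=(\xi-\xi^{(n)})/a_{n+1}$. This vector is supported in $S\cup T_n$ and has variance at least 1 on $T_{n+1}$. Since $\mathbb E\|\xi^{(n)}\|^2\le Na_n^2$, (15) gives
$$\big(\mathbb E\|(P-z)g'\|^2\big)^{1/2}\le3\cdot2^{-2MJ}\sqrt N\le b^{-M}\sqrt r.$$
Outside $S\cup T_n$ we have $Pg'=(P-z)g'$. Adding $g'$ to an independent copy of the vector $g$ belonging to $S$ shows that $S\cup T_n$ is closed. Its size exceeds $|S|$ and is at most $2\delta N$, a contradiction.

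Hence $|T_n|\le r-1$ for some $n\le\log_2(N/r)\le J-4$. Restrict $E_{n+1}$ to the vectors vanishing on $T_n$. There the map $v\mapsto v_{S^c}=v^{(n)}$ has Hilbert–Schmidt norm at most $a_n\sqrt N$. After removing $r-1$ more dimensions, its operator norm is at most $a_n\sqrt{N/r}$. The total codimension is at most $(n+3)(r-1)$. By (15), the left side of the asserted inequality is then at most $a_{n+1}\|v\|$. ∎

Fix $\delta\le1/200$. Let $\mathcal G$ be the event that $h\le2$ and (14) holds for $X$ and $X'$. It holds whp and does not involve $w$. On $\mathcal G$, Lemma 4 provides sets $S$ and $S'$ for these two matrices, which do not depend on $w$ either.

Let $m(\lambda)$ be the total number of singular values of $X_{SS}-z$ and $X'_{S'S'}-z$ that do not exceed $\lambda$. We have
$$L\big((X_{SS}-z)^{-1}\big)=L(X_{SS}-z)-\log|\det(X_{SS}-w^M)|.$$
The first term on the right is bounded by means of (8), and the average of the second by (10). The same applies to $X'$. Therefore
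$$\mathbb E\,\mathbf 1_{\mathcal G}\int_0^1m(\lambda)\frac{d\lambda}\lambda\le C_RMN\,\delta\log(1/\delta). \tag{16}$$

Call a $\lambda$-null space $E$ *extended* if $q_\delta(\ell(E))>\lambda^{1/4}$, and *localized* otherwise. On $\mathcal G$, every localized $\lambda$-null space of $A$ or $A^T$ satisfies
$$\dim E\le m(\lambda^{1/9})+(r-1)(J_r+1)\qquad\text{if }\lambda\le2^{-24MJ_r^2}. \tag{17}$$
Indeed, $X-z=BA$ and $s_r(B)\le2^{MJ_r}$. So a subspace of codimension at most $r-1$ in $E$ is $\lambda^{1/4}$-null for $X-z$. Apply Lemma 4 to it with $a=\lambda^{1/4}$. On the resulting subspace, $\|v_S\|\ge\|v\|/2$ and
$$\|(X_{SS}-z)v_S\|\le2\lambda^{1/8}\|v_S\|\le\lambda^{1/9}\|v_S\|.$$
This proves (17) for $A$. For $A^T$ use $X'-z=B^TA^T$.

### B. Extended vectors

Let $n(\lambda)$ count the singular values of $A$ that do not exceed $\lambda$. Let $A^{(i)}$ be $A$ with row and column $i$ removed. We regard vectors in its domain as elements of $\mathbb C^N$ vanishing at $i$. Let $\mathcal B_\lambda$ be the event that $A^T$ and every $A^{(i)}$ have an extended $\lambda$-null space.

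**Lemma 5.** *For every $\omega>0$ there is $\lambda_0=\lambda_0(\omega,\delta)>0$ such that, for large $N$ and all $\lambda\le\lambda_0$,*
$$\mathbb P(\mathcal B_\lambda)\le\omega,\qquad\mathbb E\big[n(\lambda)\mathbf 1_{\mathcal B_\lambda}\mathbf 1_{n(\lambda)\ge3}\big]\le\omega\,\mathbb E\,n(\lambda).$$

*Proof.* Let $\mathcal B_{\lambda,i}$ be the event that $A^{(i)}$ has an extended $\lambda$-null space and that some unit vector $u$ satisfies $\|A^Tu\|\le\lambda$ and $|u_i|>\lambda^{1/4}$. Then
$$\mathbf 1_{\mathcal B_\lambda}\le\frac2{\delta N}\sum_{i\ \rm good}\mathbf 1_{\mathcal B_{\lambda,i}}. \tag{18}$$

Fix a good $i$, condition on $D$ and $A^{(i)}$, and fix an extended $\lambda$-null space $E$ of $A^{(i)}$. For a unit vector $v\in E$, the vector $Av$ has norm at most $\lambda$ outside coordinate $i$. On $\mathcal B_{\lambda,i}$ we also have $|u^TAv|\le\lambda$. Hence $|(Av)_i|\le2\lambda^{3/4}$ for all unit $v\in E$.

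Let $g$ be an independent standard Gaussian vector in $E$. On $\mathcal B_{\lambda,i}$, fact (G) shows that with probability at least $7/9-e^{-4}>1/2$ over $g$,
$$q_{\delta/2}(g)\ge\lambda^{1/4}/3\qquad\text{and}\qquad|(Ag)_i|\le4\lambda^{3/4}.$$
For a fixed $g$ with the first property, (6) bounds the probability of the second by $\omega\delta/16$, if $\lambda_0$ is small enough. By Fubini's theorem,
$$\mathbb P(\mathcal B_{\lambda,i}\mid D,A^{(i)})\le\omega\delta/8.$$
With (18), this gives the first assertion.

Let $n_i$ be the counting function of $A^{(i)}$. Then $|n_i-n|\le1$, so
$$n\mathbf 1_{n\ge3}\le2n_i\mathbf 1_{n_i\ge2}\le4n.$$
The middle term is determined by $A^{(i)}$. Multiplying (18) by $n\mathbf 1_{n\ge3}$ and conditioning gives the second assertion. ∎

Both $A$ and $A^T$ have a $\lambda$-null space of dimension $n(\lambda)$. Imposing $v_i=0$ on that of $A$ gives a space that is $\lambda$-null for both $A$ and $A^{(i)}$. Outside $\mathcal B_\lambda$, one of these spaces is localized. So (17) yields
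$$n(\lambda)\le1+m(\lambda^{1/9})+(r-1)(J_r+1)\quad\text{on }\mathcal G\setminus\mathcal B_\lambda,\quad\text{if }\lambda\le2^{-24MJ_r^2}. \tag{19}$$

## V. The norm of the Green's function

Estimate (19) leaves one singular value uncontrolled. In this section we prove that
$$\frac{\log_+\|G\|}{MN}\longrightarrow0\quad\text{in probability}. \tag{20}$$

Throughout the section $\lambda=e^{-\eta MN}$ with $\eta>0$ fixed. Then (17) and (19) apply with $r=1$. By (16), the event $\mathcal G\cap\{m(\lambda^{1/9})=0\}$ fails with probability at most $C\eta^{-1}\delta\log(1/\delta)+o(1)$. On this event,
$$\text{every non-zero $\lambda$-null space of $A$ or $A^T$ is extended}. \tag{21}$$
Since $\delta$ is arbitrary, (19) and Lemma 5 also show that
$$s_2(G)\le e^{\eta MN}\quad\text{whp, for every }\eta>0. \tag{22}$$

### A. Vectors with many small coordinates

We need a weak form of no-gaps delocalization, a notion due to Rudelson and Vershynin [22].

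**Lemma 6.** *Fix $\epsilon\le1/20$ and $\delta\le\epsilon/20$. Say that $g$ has a gap if at least $\epsilon N$ of its coordinates have modulus at most $\lambda$. Whp the following hold.*

*(a) If $g$ has a gap and $\|(Ag)_I\|\le\lambda$ for some $I$ with $|I^c|\le3$, then $q_\delta(g)\le\lambda^{1/2}$. The same is true for $A^T$.*

*(b) There is a set of at most $\epsilon N$ exceptional indices with the following property. If $Ag$ is supported on at most three non-exceptional indices and $\|Ag\|\ge1$, then $g$ has no gap.*

*Proof.* By Lemma 3(a), whp there is a subspace $\mathcal F$, determined by $B$, with $\dim\mathcal F\le\delta N$ and $\operatorname{dist}(Dv,\mathcal F)\le e^{CM}\|v\|$ for all $v$. Hence whp
$$\operatorname{dist}(Av,\mathcal F)\le e^{o(MN)}\|v\|\qquad\text{for all }v. \tag{23}$$

(a) Let $T$ be the set where $|g_j|>\lambda$. Applying (23) to $g_{T^c}$, we find $f\in\mathcal F$ with $\|(Ag_T+f)_I\|\le e^{o(MN)}\lambda$. Use Lemma 1(a), for all $T$ and $I$, with
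$$E=\mathbb C^T\times\mathcal F,\qquad V(v,f)=v,\qquad W(v,f)=f-Dv.$$
Here $|I|-\dim E\ge\epsilon N/2$. We obtain $q_\delta(g_T)\le e^{o(MN)}\lambda$, which proves the claim. The proof for $A^T$ is the same.

(b) Consider families of vectors $g_n$ with gaps, such that the $y_n=Ag_n$ are unit vectors with disjoint supports of size at most three. We show that no family has $k=\lfloor\epsilon N/3\rfloor$ members. The supports of the $y_n$ in a maximal family then form the exceptional set.

Suppose there are $k$ members, and let $T_0$ be the union of these supports. Let $\Pi$ be the orthogonal projection onto $(\mathcal F+\mathbb C^{T_0})^\perp$, and put $P=\Pi A$. Whp, for every $|T_0|\le\epsilon N$, this matrix satisfies (14) with a suitable constant $b$. The singular value bound follows from (8) and $\|\Pi D\|\le e^{CM}$. For the second bound, write $Pv=Av+f$ with $f\in\mathcal F+\mathbb C^{T_0}$. Then apply Lemma 1(a) with $|I|\ge N/2$ to the spaces $\mathbb C^T\times(\mathcal F+\mathbb C^{T_0})$, $|T|\le N/4$, whose dimension is at most $3N/8$.

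Now $Pg_n=0$, and $q_\delta(g_n)\le\lambda^{1/2}$ by (a). Apply Lemma 4 with $z=0$, $r=1$, $E=\mathbb Cg_n$ and $a=\lambda^{1/2}/\|g_n\|$. It gives one set $S$, of size at most $\delta N$, with $\|(g_n)_{S^c}\|\le e^{o(MN)}\lambda^{1/2}$ for all $n$.

By (23), the $k$ orthonormal vectors $y_n$ all lie within $o(1)$ of the space $A\mathbb C^S+\mathcal F$. Taking the trace of the projection onto this space gives $(1-o(1))k\le2\delta N$, a contradiction. ∎

### B. Resampling a few entries

We now prove (20). The idea is that if $A$ is nearly singular, it remains so after a few entries are resampled. This forces an identity among the resampled entries that contradicts (A3). The quadratic dependence of a determinant on a mirrored row and column was exploited by Costello, Tao and Vu [23]. Han [12] bounds an inverse through variations of the determinant when the entries have densities.

Suppose that for some $\eta_0>0$ the event
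$$\mathcal E=\{\|G\|_{HS}\ge e^{\eta_0MN}\}=\{\|\operatorname{adj}A\|_{HS}^2-e^{2\eta_0MN}|\det A|^2\ge0\}$$
has probability at least $p_0>0$ along a subsequence. Write $\xi\preceq\zeta$ if
$$\mathbb P\big(\mathcal E\cap\{|\xi|>e^{\eta MN}|\zeta|\}\big)\to0\qquad\text{for every }\eta>0.$$
Write $\xi\approx0$ if $\xi\preceq e^{-\eta_0MN}$. For matrices these relations refer to the largest entry. Choose indices $i,j,l,a_1,a_2,a_3,a_4$ uniformly, independently of each other and of everything else. They are distinct whp.

*Step 1: minors.* Write $G=\|G\|vu^T+G_0$ with unit vectors $u,v$ and $\|G_0\|=s_2(G)$. By (22), $s_2(G)\preceq1$. For $\eta<\eta_0$, on $\mathcal E$ we have $\|Av\|,\|A^Tu\|\le\lambda$. When (21) and Lemma 6(a) hold, neither $u$ nor $v$ has a gap. Letting $\delta$ and then $\epsilon$ tend to zero, we get $1\preceq u_i$ and $1\preceq v_i$. Hence
$$\|G\|\preceq G_{ii}=\det A^{(i)}/\det A.$$
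By Jacobi's formula, a minor of $A$ of order $N-k$ has modulus at most $|\det A|\,s_1(G)\cdots s_k(G)$. Therefore, uniformly over the minors,
$$\text{every minor of $A$ of order }N-7,\dots,N-1\text{ is }\preceq\det A^{(i)}. \tag{24}$$
In particular $H=(A^{(i)})^{-1}\preceq1$.

Put $e=\{j,l\}$. If $y$ is a unit vector supported on $e$, then $AHy$ is supported on $\{i,j,l\}$ and has norm at least 1. By Lemma 6(b), with $\epsilon$ arbitrary, a coordinate of $Hy$ chosen uniformly and independently is $\succeq1$. Taking for $y$ the $j$-th basis vector gives $1\preceq H_{a_1j}$. Next choose $y$ with $(Hy)_{a_1}=0$ and look at coordinate $a_2$. Doing the same for $a_3,a_4$, we obtain
$$1\preceq\det H_{\{a_1,a_2\},e},\qquad1\preceq\det H_{\{a_3,a_4\},e}. \tag{25}$$

*Step 2: resampling preserves $\mathcal E$.* For a good pair $\{a,a'\}$ of $X_M=(x_{aa'})$, put
$$W_{aa'}=1+N|x_{aa'}|^2+N|x_{a'a}|^2.$$
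Let $\pi_{aa'}$ be the probability law whose density, relative to the original law of the pair, is proportional to $W_{aa'}\mathbf 1_{|x_{aa'}|,|x_{a'a}|\le\theta_N}$. By (5) the normalizing constant is $3-o(1)$. So the density is at most $N\theta_N^2$ for large $N$. For other pairs let $\pi_{aa'}$ be the original law.

To *resample* a pair means to replace it by an independent sample from $\pi_{aa'}$. We fix one such sample for each pair. Let $\Delta_{aa'}$ be the resulting change of the entry $(a,a')$. These changes are $\preceq1$.

Put $p=1/(2N\theta_N^2)$, so that $p\to0$ and $pN\to\infty$. The law of each pair is a mixture containing $\pi_{aa'}$ with weight $p$. Realize it by a switch that is on with probability $p$ and then selects the sample from $\pi_{aa'}$. Up to an event of probability $O(p)$, resampling a bounded number of pairs is the same as turning their switches on.

Fix an index, and condition on everything except the switches of the pairs containing it. These affect one row and one column. So $\mathcal E$ is the set where a real polynomial of degree at most four in the switches is non-negative. Call a switch *pivotal* if changing it changes $\mathbf 1_{\mathcal E}$. Kane's theorem [24] implies that a degree-four threshold function of $n$ fair bits has at most $Cn^{2/3}$ pivotal bits on average.

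Write each switch as the product of a Bernoulli$(2p)$ variable and a fair bit, and condition on the former. The number of bits that matter has mean at most $2pN$. Hence
$$2p\sum_{\text{switches}}\mathbb P(\text{pivotal})\le C(2pN)^{2/3}.$$
A pair joining our index to a uniformly chosen one is thus pivotal with probability $O((pN)^{-1/3})=o(1)$. The argument is unchanged if up to two other switches are forced on.

Consider the subsets of the following sets of pairs:

* $\{ia,ia'\}$, with distinct $a,a'\in\{j,l,a_1,\dots,a_4\}$;
* $\{ia,ia',jl\}$, with distinct $a,a'\in\{a_1,\dots,a_4\}$.

Their pairs can be added one at a time, each with a new uniform endpoint. So, on $\mathcal E$ and up to probability $o(1)$, every matrix $\tilde A$ obtained by resampling such a subset still satisfies the inequality defining $\mathcal E$. It differs from $A$ in at most six entries, so (24) gives $\operatorname{adj}\tilde A\preceq\det A^{(i)}$. Consequently
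$$\det\tilde A/\det A^{(i)}\approx0. \tag{26}$$

*Step 3: an identity.* Put $\alpha_a=\Delta_{ia}$ and $\beta_a=\Delta_{ai}$. Expansion along row and column $i$ reads
$$\det\tilde A=\tilde A_{ii}\det\tilde A^{(i)}-\sum_{a,a'\ne i}\tilde A_{ia}(\operatorname{adj}\tilde A^{(i)})_{aa'}\tilde A_{a'i}.$$
Take the mixed second difference of (26) with respect to resampling $ia$ and $ia'$. This gives
$$\alpha_aH_{aa'}\beta_{a'}+\alpha_{a'}H_{a'a}\beta_a\approx0 \tag{27}$$
for all distinct $a,a'\in\{j,l,a_1,\dots,a_4\}$.

Now resample $e=\{j,l\}$ as well, and let $\Delta$ be the off-diagonal $2\times2$ matrix of changes on $e$. By the Woodbury formula,
$$\frac{\operatorname{adj}\tilde A^{(i)}}{\det A^{(i)}}=\det(1+H_{ee}\Delta)\,H-H_{\cdot e}\,Q\,H_{e\cdot},$$
where
$$Q=\Delta\operatorname{adj}(1+H_{ee}\Delta)=\Delta+(\det\Delta)\operatorname{adj}H_{ee}.$$
The same mixed difference, combined with (27), gives for distinct $a,a'\in\{a_1,\dots,a_4\}$
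$$\alpha_aH_{ae}QH_{ea'}\beta_{a'}+\alpha_{a'}H_{a'e}QH_{ea}\beta_a\approx0. \tag{28}$$

Let $\Theta=\operatorname{diag}(\alpha_l\beta_j,\alpha_j\beta_l)$. Relation (27) for $(a,j)$ and $(a,l)$ says that
$$\alpha_j\alpha_lH_{ea}\beta_a+\Theta(\alpha_aH_{ae})^T\approx0.$$
Multiplying (28) by $\alpha_j\alpha_l$ therefore yields
$$(\alpha_aH_{ae})\,(Q\Theta+\Theta Q^T)\,(\alpha_{a'}H_{a'e})^T\approx0.$$
Use this for $a\in\{a_1,a_2\}$ and $a'\in\{a_3,a_4\}$. By (25) and $H\preceq1$,
$$\alpha_{a_1}\alpha_{a_2}\alpha_{a_3}\alpha_{a_4}\,(Q\Theta+\Theta Q^T)\approx0.$$
The off-diagonal entry of $Q\Theta+\Theta Q^T$ is
$$\alpha_j\Delta_{jl}\beta_l+\alpha_l\Delta_{lj}\beta_j-(\det\Delta)(\alpha_jH_{jl}\beta_l+\alpha_lH_{lj}\beta_j).$$
The last bracket is $\approx0$ by (27). We arrive at a relation in which $H$ no longer appears:
$$f:=N^{7/2}\Delta_{ia_1}\Delta_{ia_2}\Delta_{ia_3}\Delta_{ia_4}\big(\Delta_{ij}\Delta_{jl}\Delta_{li}+\Delta_{ji}\Delta_{lj}\Delta_{il}\big)\approx0. \tag{29}$$

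*Step 4: contradiction.* By (A3) there is $c_1>0$ such that, with probability at least $c_1$, the indices are distinct, the seven pairs in (29) are good, and
$$1+\operatorname{Re}\kappa_{ij}\kappa_{jl}\kappa_{li}\ge c_1.$$
This event is independent of $\mathcal E$. By Chebyshev's inequality, the fourteen old entries have modulus at most $C/\sqrt N$ except with probability $p_0c_1/2$, if $C$ is large. All these events and $\mathcal E$ thus hold together with probability at least $p_0c_1/2$. Condition on such an outcome.

Now $f$ is affine in each of the seven new pairs, and $|f|^2\le C'\prod W$, with the product taken over these pairs. Under the original laws, the part of $f$ of top degree is orthogonal to the rest. Its mean square is $2(1+\operatorname{Re}\kappa_{ij}\kappa_{jl}\kappa_{li})\ge2c_1$. By (5) and $|f|^2\le C'\prod W$, the cutoff at $\theta_N$ lowers $\mathbb E|f|^2$ only by $o(1)$. Under the laws $\pi$ we therefore have
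$$\mathbb E_\pi\frac{|f|^2}{\prod W}\ge3^{-7}(2c_1-o(1)).$$
The variable on the left is bounded by $C'$, and $W\ge1$. So $|f|$ exceeds a positive constant with probability bounded below. This contradicts (29) and proves (20).

## VI. Eigenvalue distribution of the product

### A. Proof of the Proposition

Write $\lambda=2^{-sM}$ with $s\ge s_0$, and take $r=\lceil bN2^{-\sqrt{s/24}}\rceil$ in (19). For $s_0$ large this choice is allowed, and on $\mathcal G$ we get
$$n(\lambda)\le2+n(\lambda)\mathbf 1_{\mathcal B_\lambda}\mathbf 1_{n(\lambda)\ge3}+m(\lambda^{1/9})+bNs\,2^{-\sqrt{s/24}}.$$
Insert this in
$$L(2^{-s_0M}G)=\int_0^{2^{-s_0M}}n(\lambda)\frac{d\lambda}\lambda,$$
where the integrand vanishes for $\lambda<1/\|G\|$. The four terms contribute as follows.

* The first gives at most $2\log_+\|G\|$, which is $o(MN)$ in probability by (20).
* The second has expectation at most $\omega\,\mathbb EL(G)\le C_R\omega MN$, by Lemma 5 and (12), once $2^{-s_0}\le\lambda_0(\omega,\delta)$.
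* The third has expectation on $\mathcal G$ at most $9C_RMN\delta\log(1/\delta)$, by (16).
* The fourth gives at most $bMN\int_{s_0}^\infty s\,2^{-\sqrt{s/24}}ds$.

Choose $\delta$ and $\omega$ small, then $s_0$ large, and apply Markov's inequality. ∎

### B. A fixed number of factors

Call a sequence of random matrices $F$ *tame* if, for every $\eta>0$,
$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\mathbb P\Big(\sum_{k\le\epsilon N}\log(1+s_k(F))>\eta N\Big)=0.$$
By subadditivity of (7), tameness is preserved under sums and products. It is also preserved under multiplication by fixed powers of $w^{\pm1}$, and under forming matrices with a fixed number of blocks. The factors are tame by (8), and $G$ is tame by the Proposition. Hence $Y-w$ is tame, and so is
$$(X-z)^{-1}=z^{-1}(GX_M-1).$$

Solving the system $X_\mu\xi_{\mu+1}-w\xi_\mu=y_\mu$ by successive substitution expresses each block of $(Y-w)^{-1}$ as a polynomial in the factors, $(X-z)^{-1}$ and $w^{\pm1}$. So $(Y-w)^{-1}$ is tame as well.

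Thus the largest and the smallest $\epsilon N$ singular values of $Y-w$ make a contribution to $U_N(w)$ that is negligible as $\epsilon\to0$. Lemma 2(b) applies to the remaining ones and gives (9).

### C. A growing number of factors

Let $M\to\infty$ and fix $\epsilon>0$. Apply Lemma 1(b) to $A$, with all rows, $\delta=\epsilon/10$, and $E$ a coordinate subspace of codimension $\lceil\epsilon N\rceil$. On the vectors of $E$ that vanish on $S$ we obtain $\|v\|\le C_\epsilon\|Av\|$. So whp at most $2\epsilon N$ singular values of $G$ exceed $C_\epsilon$, and
$$L(G)\le L(2^{-s_0M}G)+2\epsilon s_0MN+N\log C_\epsilon.$$
Take $s_0$ from the Proposition and then $\epsilon$ small. It follows that $L(G)/(MN)\to0$ in probability.

The remaining sum in (11) is
$$\frac1{MN}\sum_k\log\max(s_k(B),|z|)=\max_{0\le k\le N}\Big[\frac1{MN}\sum_{j\le k}\log s_j(B)+\Big(1-\frac kN\Big)\log|w|\Big].$$
The bracket is concave in $t=k/N$. By Lemma 3(b) it converges for each $t\in(0,1)$. Concavity makes the convergence uniform on compact subintervals, and it gives upper bounds near the endpoints by extrapolation of chords. The maximum therefore converges in probability to
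$$\max_{0\le t\le1}\big[\gamma(t)+(1-t)\log|w|\big].$$
This maximum is attained at $t=(1-|w|^2)_+$ and equals $U(w)$. We have proved (9), and with it the circular law for $Y$.

The two consequences in the theorem follow by the maps $w\mapsto w^M$ and $w\mapsto|w|^2$. ∎

## VII. A counterexample for longer products

Suppose that $N^{-1}\log M\to\infty$, and put
$$d=\min\Big(\sqrt N,\frac{\log M}{2N}\Big).$$
Let the factors be independent real symmetric matrices with independent entries on and above the diagonal. Each entry equals $\pm d^{-1/2}$ with probability $d/(2N)$ for each sign, and zero otherwise.

Assumption (A1) is clear, (A2) holds because $d\to\infty$, and (A3) holds with $\kappa_{ij}=1$. For large $N$ a single factor vanishes with probability
$$(1-d/N)^{N(N+1)/2}\ge e^{-dN}\ge M^{-1/2}.$$
Hence $X=0$ with probability at least $1-e^{-\sqrt M}$, and all eigenvalues of $Y$ are then zero. By passing to a subsequence, the same example applies whenever $N^{-1}\log M$ is unbounded.

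## VIII. Conclusions

We have shown that the law (1) holds under the Pastur–Lindeberg condition for factors normalized as in (A1), provided one of them satisfies (A3). In its linearized form the law holds for every number of factors with $\log M=O(N)$. Under these assumptions no larger range is possible.

Condition (A3) enters only in the last step of Sec. V, where it controls a single singular value. It excludes a parity effect that our argument cannot otherwise rule out: a skew-symmetric matrix of odd size stays singular under every resampling. We expect the theorem to hold without (A3), but we have not proved this. Another question not treated here is the distribution of the arguments of the eigenvalues of $X$ when $M$ grows.
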